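# How many prices does it take to replace the VWAP in market impact estimation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2022) showed, for particular impact models, that two or three prices from a metaorder can carry more Fisher information than VWAP-based statistics. We determine how far this comparison extends within their framework: constant-rate execution, Brownian noise, exogenous durations, and an impact curve that does not depend on the duration. Let $K$ be the least number of prices per order, taken at possibly random times during execution, whose information matrix dominates that of the VWAP in *every* such model. For every law of the durations we prove that $K=1/(2\sqrt d)+O(d^{-1/4})$, with absolute constants, where $d$ is the smallest fraction of the trajectory's information that the VWAP loses. As the range of durations shrinks, $K\sim1/(\sqrt3\,\mathrm{cv})$, where cv is their coefficient of variation. For a fixed duration, $K=\infty$. If durations have a nonincreasing density on $(0,\infty)$, three prices at explicit random fractions of the order suffice.

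## 1 Introduction

A broker who calibrates a market impact model has to decide what to keep from each metaorder. The usual choice is the volume weighted average price (VWAP). [Li et al., 2022] found that a few prices along the trajectory can be a better one. In the Almgren–Chriss model, a price from the first quarter of the order, the final price and a post-trade price dominate the VWAP together with the post-trade price. For several propagator models they showed that two prices beat the VWAP when a single parameter is unknown. They left the efficiency of a given number of prices as a question for further research.

These comparisons start from a chosen model. Records, however, are usually stored before a model is chosen, and several parameters are then fitted together. We therefore ask for one sampling rule whose Fisher information matrix dominates that of the VWAP for all impact curves and all parametrizations. How many prices does such a rule need?

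The answer is governed by the distribution of order durations. If all orders have the same duration, there is a perturbation of the impact curve for which the VWAP is a sufficient statistic, and finitely many prices cannot match it. If durations vary, no single perturbation suits the VWAP of every order. Suppose that the VWAP always loses at least a fraction $d$ of the information. In the direction where the VWAP is strongest, $k$ prices lose about $1/(4k^2)$. This suggests that $1/(2\sqrt d)$ prices are needed and are enough. We prove both statements, up to a lower-order term, for an arbitrary duration law.

### 1.1 Related Works and Motivation

#### 1.1.1 Market Impact Estimation

Calibration from the VWAP and a post-trade price goes back to [Almgren et al., 2005]. The closest work to ours is [Li et al., 2022], whose model and criterion we adopt. Their matrix comparison with VWAP-based statistics (their Theorem 1) is specific to Almgren–Chriss dynamics. Their comparisons for propagator models (their Section 4) are scalar. Nonparametric calibration, as in [Hey et al., 2025], is one reason to want a guarantee that is free of functional forms. Our results rely on orders with the same rate following the same impact curve for as long as they are active. This is part of the model of Li et al., and it is examined empirically in [Bacry et al., 2015].

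#### 1.1.2 Experimental Design for Stochastic Processes

The choice of sampling times for regression with Brownian errors originates in [Sacks and Ylvisaker, 1966]. [Cressie, 1978] treats the time integral and its link with quadratic drift, and [Schoenfelder and Cambanis, 1982] study random designs for integrals. The $k^{-2}$ loss mentioned above is classical in this literature. [Dette et al., 2017, 2018] construct efficient designs for several parameters and for series estimators. These works fix the observation interval and a target integral or set of regression functions. Here the interval is random, and domination is required over all regression functions at once. We know of no earlier result on that problem.

We borrow four tools:

- the hazard-rate identity of [Ritov and Wellner, 1988] and [Efron and Johnstone, 1990];
- subtractive dither (see [Gray and Stockham, 1993]);
- Maurey's method of approximating an integral by sampling [Pisier, 1981];
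- completion of squares by a storage function [Willems, 1971].

We prove the versions that we need.

### 1.2 Roadmap and Outline

Section 2 defines the experiments. Section 3 gives the matching lower and upper bounds (Theorem 1). It then evaluates them for concentrated durations (Theorem 2) and gives the three-price design (Theorem 3). Section 4 shows that the obstruction already occurs in the Obizhaeva–Wang model, also when the benchmark includes a post-trade price (Theorem 4). Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2 Basic Setup and Framework

### 2.1 Background and Model

A metaorder is executed at a constant rate $v$ for a duration $T$, and the price follows

$$S_t=S_0+\mu_\theta(t,v)+\sigma W_t,\qquad 0\le t\le T. \tag{1}$$

Here $S_0$ and $\sigma$ are known, $W$ is a Brownian motion, and $\theta\in\mathbb R^p$. The VWAP statistic is $J=T^{-1}\int_0^T(S_t-S_0)\,dt$.

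**Assumption 1 (Impact Curve).** We have $\mu_\theta(0,v)=0$. The function $\mu_\theta(t,v)$ is differentiable in $\theta$, and both it and its gradient are Borel and locally bounded in $(\theta,t)$.

**Assumption 2 (Durations).** The duration $T$ is observed and independent of $W$. Its law $\pi$ on $(0,\infty)$ does not depend on $\theta$.

Assumption 1 permits a jump at $t=0$. It therefore covers the Almgren–Chriss model as well as power-law and exponential propagators. We hold $v$ fixed. If $v$ is random, the upper bounds apply conditionally on $v$, with $\pi$ the conditional law of $T$, and can then be averaged.

### 2.2 Statistical Experiments and Fisher Information

**Definition 1.** A *$k$-price design* selects at most $k$ times $0<t_1<t_2<\dots\le T$ and records them along with their prices. The times may depend on $T$ and on auxiliary randomness independent of $W$. We put $t_0=0$.

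For a direction $w\in\mathbb R^p$, call $m(t)=w^\top\nabla_\theta\mu_\theta(t,v)$ the *sensitivity curve*. Every locally bounded Borel function $m$ with $m(0)=0$ occurs in this way, from the model $\mu_\theta=\theta m$.

Norms and inner products without a subscript are those of $L^2(0,\infty)$. Define

$$u_T(t)=\sqrt3\,T^{-3/2}(T-t)_+,\qquad \mathcal S=\operatorname{span}\{\mathbf 1_{[0,t_i)}\},\qquad g_T=g\mathbf 1_{[0,T)} .$$

Note that $\|u_T\|=1$.

**Lemma 1.** *Under Assumptions 1 and 2, $\sigma^2w^\top\mathcal I_Jw=V(m)$ and $\sigma^2w^\top\mathcal I_{\rm design}w=P(m)$, where*

$$V(m)=\mathbb E\Big[\frac3{T^3}\Big(\int_0^Tm\Big)^2\Big],\qquad P(m)=\mathbb E\sum_i\frac{(m(t_i)-m(t_{i-1}))^2}{t_i-t_{i-1}} .$$

*If $m(t)=\int_0^tg$ and $F=\mathbb E\|g_T\|^2$ is finite, then*

$$F-V(m)=\mathbb E\operatorname{dist}^2(g_T,\mathbb Ru_T),\qquad F-P(m)=\mathbb E\operatorname{dist}^2(g_T,\mathcal S). \tag{2}$$

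*Proof.* Condition on $T$ and the times. Then $J$ is Gaussian with variance $\sigma^2T/3$, and the price increments are independent Gaussians. This gives the first two formulas. When $m=\int g$, the quantities under the expectations are the squared norms of the projections of $g_T$ on $\mathbb Ru_T$ and on $\mathcal S$. ∎

The quantity $F/\sigma^2$ is the information in the whole trajectory.

**Definition 2.** A design *dominates the VWAP* if $P(m)\ge V(m)$ in $[0,\infty]$ for every sensitivity curve $m$. Equivalently, $\mathcal I_{\rm design}\succcurlyeq\mathcal I_J$ in every model that satisfies Assumption 1. Let $K(\pi)$ be the least $k$ for which some $k$-price design dominates the VWAP, and let $K(\pi)=\infty$ if there is none.

In regular models, domination means that maximum likelihood based on the prices has no larger asymptotic variance for any smooth function of $\theta$.

**Definition 3.** Let $\mathcal H$ be the Hilbert space with norm $\|g\|_{\mathcal H}^2=\mathbb E\|g_T\|^2$. The *minimal loss* of the VWAP is

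$$d(\pi)=1-\sup_{\|g\|_{\mathcal H}=1}\mathbb E\langle g,u_T\rangle^2 .$$

Thus $1-d$ is the squared norm of a linear integral operator. Its definition involves no design.

**Remark 1.** One price never suffices, because $m(t)=\sqrt t$ gives $P=1$ and $V=4/3$. Fixed fractions $t_i=\tau_iT$ never suffice when $T\ge T_L>0$, because they miss every $m$ supported in $(0,\tau_1T_L)$. This is why we allow random times.

## 3 The Number of Prices

### 3.1 Arbitrary Durations

**Theorem 1.** *Under Assumptions 1 and 2, let $\kappa=1/(2\sqrt{d(\pi)})$. If $d(\pi)=0$, then $K(\pi)=\infty$. Otherwise*

$$\kappa-5\sqrt\kappa-1\ \le\ K(\pi)\ \le\ \kappa+6\sqrt\kappa+5 .$$

*Moreover, if $k+1+3\sqrt{2(k+1)}<\kappa$, there is a single one-parameter model in which every $k$-price design has strictly less information than the VWAP.*

*Proof.* See Appendix A.2. ∎

By the last statement, knowing the model in advance would not lower the worst-case count to leading order.

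The upper bound is attained by the following design. Let

$$q(x)=\inf\{t:\mathbb P(T\le t)\ge1-e^{-x}\},$$

and write $T=q(X)$ with $X$ standard exponential. If $\pi$ has atoms, draw $X$ from its conditional law given $T$. Fix integers $M,n\ge1$. Draw independently $U,U_1,\dots,U_n$ uniform on $(0,1)$, and $Y_1,\dots,Y_n$ exponential with mean 2.

1. Record the prices at $T$ and at $(j-U)T/M$ for $j=1,\dots,M$.
2. For each $i$ with $Y_i<X$, let $T_i=q(X-Y_i)$. Record the prices at $T_i$ and at $(1-U_i)T_i$.

The first step reproduces the VWAP with a small unbiased error. The second observes the order at times when shorter orders would have ended, which lets orders of different durations share information. We take $M\approx\kappa$ and $n\approx\sqrt{2\kappa}$.

### 3.2 Concentrated Durations

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $0<T_L\le T\le T_U$. Put $R=T_U/T_L$ and $\mathrm{cv}=\sqrt{\operatorname{Var}T}/\mathbb ET$. Then*

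$$\tfrac34R^{-7}\,\mathrm{cv}^2\le d(\pi)\le\tfrac34R^3\,\mathrm{cv}^2 .$$

*Hence $K(\pi)$ is finite exactly when $T$ is not constant. Along any sequence of nonconstant duration laws with $R\to1$,*

$$K(\pi)\sim\frac1{\sqrt3\,\mathrm{cv}} .$$

*Proof.* See Appendix A.3. ∎

In this limit, one needs one price for every $\sqrt3$ standard deviations of the duration.

**Example 1.** The coefficient of variation cannot replace $d$ in general. Let $T$ equal $1$ or $R$ with equal probability, so that $\mathrm{cv}\to1$ as $R\to\infty$. The choice $g(t)=(R-t)_+$ gives $F-V=(R-1)^2/8$ and $F\ge R^3/6$. Hence $\kappa\ge\sqrt{R/3}$. Widely separated durations also require many prices.

### 3.3 Durations with a Nonincreasing Density

When shorter orders are at least as frequent as longer ones, a small design works without further knowledge of $\pi$.

**Theorem 3.** *Let Assumptions 1 and 2 hold.*

*(a) Suppose that $\pi$ has a nonincreasing density on $(0,\infty)$. For each order draw $U$ uniform on $(0,1)$ and set*

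$$\tau_1=1-\sqrt{(1+U)/2},\qquad \tau_2=1-\sqrt{U/2}.$$

*Then the three prices at $\tau_1T$, $\tau_2T$ and $T$ dominate the VWAP.*

*(b) Suppose that $\pi$ is uniform on $(0,1)$. Then no two-price design whose fractions $t_i/T$ are independent of $T$ dominates the VWAP. This holds for both fixed and random fractions.*

*Proof.* See Appendix A.4. ∎

The first price always falls in the first 30% of the order. For these duration laws, the advice of Li et al. to record an early price thus has a version that holds for all impact curves and for all parameters jointly.

## 4 The Obizhaeva–Wang Model

Unusual impact curves are not needed for the obstruction. Consider the model of [Obizhaeva and Wang, 2013],

$$\mu_\theta(t,v)=cv\int_0^{\min(t,T)}e^{-\rho(t-s)}ds,\qquad\theta=(c,\rho)\in(0,\infty)^2, \tag{3}$$

with $v>0$ and both parameters unknown. For $t\le T$ it has the form (1). It also describes the price after the order, so we can consider the benchmark $(I,J)$ from Theorem 1 of Li et al. Here $I=S_{T_{\rm post}}-S_0$, and $T_{\rm post}$ is $T$ plus a fixed delay.

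**Theorem 4.** *In model (3), let Assumption 2 hold with $0<T_L\le T\le T_U$. The designs below may be tuned to the true parameter.*

*(a) If $k$ prices in $(0,T]$ satisfy $\mathcal I_{\rm design}(\theta)\succcurlyeq\mathcal I_J(\theta)$, then*

$$k+1\ge\frac{R^{-3/2}}{\sqrt3\,(\mathrm{cv}+4\rho T_U)} .$$

*If $T$ is constant, then also $k+1\ge\sqrt{5/8}\,/(\rho T)$.*

*(b) Let $T_{\rm post}\le H$. If $k$ prices in $(0,T_{\rm post}]$ satisfy $\mathcal I_{\rm design}(\theta)\succcurlyeq\mathcal I_{I,J}(\theta)$, then*

$$k+1\ge\frac{(T_L/H)^{3/2}}{4\sqrt3\,\rho H}.$$

*Proof.* See Appendix A.5. ∎

Letting $\rho\to0$ in (a) shows that this two-parameter family already forces the constant $1/\sqrt3$ in Theorem 2. By (b), no fixed number of prices dominates $(I,J)$ throughout the family, whatever the law of the durations on $[T_L,T_U]$. So Theorem 1 of Li et al. has no extension to all propagator models, even with more prices.

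**Example 2.** In Section 4.3.2 of Li et al., $T=0.1$ and $\rho=0.15$. There, two prices clearly beat the VWAP for estimating $c$ with $\rho$ known. With both parameters unknown, Theorem 4(a) shows that domination requires at least 52 prices.

## 5 Limitations

The lower bounds concern exact domination, and the shortfall can be small when domination fails. For every $\pi$, step 1 of our design alone gives $P\ge V/(1+1/(4M^2))$ with $M+1$ prices (see Appendix A.2).

We do not claim that the remainder $O(\sqrt\kappa)$ in Theorem 1 is optimal. The design in that theorem requires knowledge of $\pi$.

Theorem 3(a) needs durations that reach down to zero, whereas Li et al. assume $T\ge T_L>0$. For such laws, a sensitivity curve that jumps at zero has infinite information in both experiments. We have not decided whether two prices at duration-dependent fractions could replace the three.

Throughout, the noise is Brownian, and neither durations nor sampling times react to prices.

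## References

Almgren, R., Thum, C., Hauptmann, E., and Li, H. (2005). Direct estimation of equity market impact. *Risk*, 18(7).

Bacry, E., Iuga, A., Lasnier, M., and Lehalle, C.-A. (2015). Market impacts and the life cycle of investors orders. *Market Microstructure and Liquidity*, 1(2). arXiv:1412.0217.

Cressie, N. (1978). Estimation of the integral of a stochastic process. *Bull. Austral. Math. Soc.*, 18:83–93.

Dette, H., Konstantinou, M., and Zhigljavsky, A. (2017). A new approach to optimal designs for correlated observations. *Ann. Statist.*, 45:1579–1608.

Dette, H., Konstantinou, M., and Schorning, K. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv:1812.05553.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.*, 18:38–62.

Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Trans. Inform. Theory*, 39:805–812.

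Hey, N., Neuman, E., and Tuschmann, S. (2025). Nonparametric estimation of self- and cross-impact. arXiv:2510.06879.

Li, F., Ihnatiuk, V., Chen, Y., Lin, J., Kinnear, R., Schneider, A., Nevmyvaka, Y., and Lam, H. (2022). Do price trajectory data increase the efficiency of market impact estimation? arXiv:2205.13423.

Obizhaeva, A. A. and Wang, J. (2013). Optimal trading strategy and supply/demand dynamics. *J. Financial Markets*, 16:1–32.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. *Contemp. Math.*, 80:191–219.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.*, 37:66–89.

Schoenfelder, C. and Cambanis, S. (1982). Random designs for estimating integrals of stochastic processes. *Ann. Statist.*, 10:526–538.

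Willems, J. C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16:621–634.

## A Appendix

### A.1 Technical Lemmas

A *ramp of length $L$* is a function that is affine on $[0,L)$ and zero on $[L,\infty)$. For an interval $E$, let

$$|\varphi|_E=\min_c\|\varphi-c\|_{L^2(E)} .$$

If $\varphi$ is affine with slope $s$ on an interval $E$ of length $\ell$, then

$$|\varphi|_E=|s|\,\ell^{3/2}/\sqrt{12}. \tag{4}$$

In particular, $|u_T|_{[0,T)}=1/2$.

Let $\mathcal C$ be the set of bounded Borel functions $a$ that vanish outside a compact subset of $(0,\infty)$ and satisfy $\mathbb E\,a(T)^2=1$. Recall that $T=q(X)$. For $a\in\mathcal C$ put

$$z_x=a(q(x))\,u_{q(x)},\qquad g(t)=\mathbb E[z_X(t)\mid T>t],$$

$$r_x=z_x-g\mathbf 1_{[0,q(x))},\qquad D=\mathbb E\|r_X\|^2 .$$

We set $g(t)=0$ if $\mathbb P(T>t)=0$. The function $g$ is bounded and has compact support.

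**Lemma 2.**

*(i) We have $\mathbb E\,r_X(t)=0$ for all $t$, $\mathbb E\langle z_X,r_X\rangle=D$, and $\inf_{a\in\mathcal C}D=d$.*

*(ii) There are ramps $\eta_x$ of length $q(x)$ such that*

$$r_x=\eta_x-\int_0^x\eta_y\,dy,\qquad\mathbb E\|\eta_X\|^2=D, \tag{5}$$

$$\mathbb E\int_0^X2e^{s/2}\|\eta_{X-s}\|^2ds=4D. \tag{6}$$

*Their values and slopes are bounded uniformly in $x$, and $\eta_x=0$ when $q(x)$ lies above the support of $a$.*

*Proof.* (i) For fixed $t$, the variable $g(t)\mathbf 1_{\{T>t\}}$ is the conditional expectation of $z_X(t)$ given $\mathbf 1_{\{T>t\}}$. This gives the first two claims, and also $D=1-\|g\|_{\mathcal H}^2$.

The operator $f\mapsto\langle f,u_T\rangle$ from $\mathcal H$ to $L^2(\pi)$ has squared norm $1-d$. Its adjoint sends $a$ to $g$. Since $\mathcal C$ is dense in the unit sphere of $L^2(\pi)$, the third claim follows.

(ii) For $t<q(x)$ define

$$\bar z_x(t)=e^x\int_x^\infty z_y(t)e^{-y}dy,\qquad\eta_x(t)=z_x(t)-\bar z_x(t).$$

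For $t\ge q(x)$ put $\eta_x(t)=0$. Every $z_y$ with $y\ge x$ is affine on $[0,q(x))$, so $\eta_x$ is a ramp. It inherits the stated bounds and vanishing from the $z_y$.

Fix $t$ with $\mathbb P(T>t)=e^{-x_t}>0$. Then $q(x)>t$ exactly when $x>x_t$, and $\bar z_x(t)\to g(t)$ as $x\downarrow x_t$. For almost every $x>x_t$,

$$\partial_x\bar z_x(t)=-\eta_x(t),\qquad\partial_x\big(e^{-x}\bar z_x(t)^2\big)=e^{-x}\big(\eta_x(t)^2-z_x(t)^2\big).$$

Integrating the first equation gives the first identity in (5) for $t<q(x)$. Both sides of that identity vanish for $t\ge q(x)$. Integrating the second equation over $(x_t,\infty)$ gives

$$\mathbb E\,\eta_X(t)^2=\mathbb E\,z_X(t)^2-\mathbb P(T>t)\,g(t)^2 .$$

Integration over $t$ yields $\mathbb E\|\eta_X\|^2=1-\|g\|_{\mathcal H}^2=D$. Finally, with $y=x-s$, the left side of (6) equals

$$\int_0^\infty2e^{-s/2}ds\int_0^\infty e^{-y}\|\eta_y\|^2dy=4D.\qquad∎$$

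**Lemma 3.** *Let $\varphi$ be a ramp of length $L$, and let $U$ be uniform on $(0,1)$. There is a right-continuous step function $Q_M\varphi$, zero on $[L,\infty)$, that jumps only at $L$ and at the points $(j-U)L/M$, $1\le j\le M$, and satisfies*

$$\mathbb E\,Q_M\varphi(t)=\varphi(t),\qquad\mathbb E\|Q_M\varphi-\varphi\|^2=|\varphi|_{[0,L)}^2/M^2 .$$

*In particular, $\mathbb E\|Q_1\varphi\|^2\le2\|\varphi\|^2$.*

*Proof.* For $t<L$, take the cell of the lattice $(\mathbb Z-U)L/M$ that contains $t$, and evaluate the affine extension of $\varphi$ at its midpoint. The midpoint minus $t$ is uniform on $(-L/2M,L/2M)$. So the error at $t$ has mean zero and variance $s^2L^2/(12M^2)$, where $s$ is the slope. Integrate over $t$ and use (4). ∎

**Lemma 4.** *Let $\varphi$ be a ramp of length $L\le T$. For every finite partition of $[0,T)$ into intervals $E$,*

$$\sum_E|\varphi|_E\le\sqrt2\,\|\varphi\| .$$

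*Proof.* Let $[0,L')$ be the union of the intervals contained in $[0,L)$. By (4) and the superadditivity of $\ell^{3/2}$, these contribute at most $|\varphi|_{[0,L')}\le\|\varphi\mathbf 1_{[0,L')}\|$. The next interval contributes at most $\|\varphi\mathbf 1_{[L',L)}\|$, and the others contribute zero. Now apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 1

**Lower bound.** Fix $a\in\mathcal C$, and let $m=\int g$ with $g$ as in Lemma 2. Suppose that some $k$-price design has $P(m)\ge V(m)$. Its times cut $[0,T)$ into at most $k+1$ intervals $E$, and every function in $\mathcal S$ is constant on each of them. Since $z_X\in\mathbb Ru_T$, equation (2) gives

$$\mathbb E\sum_E|g|_E^2\le F-P(m)\le F-V(m)\le\mathbb E\|g_T-z_X\|^2=D. \tag{7}$$

Let $\ell_E$ be the length of $E$. By (4) and convexity,

$$\sum_E|z_X|_E=\frac{|a(T)|}2\sum_E\Big(\frac{\ell_E}T\Big)^{3/2}\ge\frac{|a(T)|}{2\sqrt{k+1}} .$$

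Now write $z_X=g_T+r_X$. Apply Cauchy–Schwarz to the terms in $g$, and apply (5) and Lemma 4 to the terms in $r_X$. This gives

$$\frac{|a(T)|}{2\sqrt{k+1}}\le\sqrt{k+1}\Big(\sum_E|g|_E^2\Big)^{1/2}+\sqrt2\Big(\|\eta_X\|+\int_0^X\|\eta_y\|dy\Big). \tag{8}$$

Cauchy–Schwarz with the weight $\frac12e^{-s/2}$, together with (6), shows that

$$\mathbb E\Big(\int_0^X\|\eta_y\|dy\Big)^2\le4D .$$

Take root mean squares in (8) and use (5) and (7). We obtain

$$\tfrac12\le\sqrt D\,\Big(k+1+3\sqrt{2(k+1)}\Big). \tag{9}$$

Suppose that $k+1+3\sqrt{2(k+1)}<\kappa$, where $\kappa=\infty$ is allowed. By Lemma 2(i), some $a\in\mathcal C$ violates (9). In the corresponding model $\mu_\theta=\theta m$, every $k$-price design has $P(m)<V(m)$. This proves the last statement of the theorem and the case $d=0$.

If $\kappa<\infty$ and $K+1\le\kappa$, it follows that

$$K+1\ge\kappa-3\sqrt{2\kappa}\ge\kappa-5\sqrt\kappa .$$

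If $K+1>\kappa$, the lower bound is immediate.

**Upper bound.** Let $d>0$, and use the design of Section 3.1. It records at most $M+1+2n$ prices. For $a\in\mathcal C$ and $\beta\in[0,1]$, define

$$h=Q_M(z_X-\beta\eta_X)+\frac\beta n\sum_{i=1}^n\xi_i,\qquad\xi_i=2e^{Y_i/2}\,\mathbf 1_{\{Y_i<X\}}\,Q_1\eta_{X-Y_i}.$$

Here $Q_M$ uses $U$, and the $Q_1$ in $\xi_i$ uses $U_i$. Every jump of $h$ is at a recorded time, so $h\in\mathcal S$.

Given $X$, the $n+1$ terms of $h$ are independent, and $\mathbb E[\xi_i\mid X]=\int_0^X\eta_y\,dy$. By (5), $\mathbb E[h\mid X]=z_X-\beta r_X$. Lemmas 2 and 3 give

$$\mathbb E\|z_X-\beta r_X\|^2=1-2\beta D+\beta^2D,\qquad\mathbb E\|\xi_i\|^2\le8D .$$

Minkowski's inequality gives

$$\mathbb E\,|z_X-\beta\eta_X|^2_{[0,T)}\le\big(\tfrac12+\beta\sqrt D\big)^2 .$$

Adding the conditional variances to the squared conditional mean, we get

$$\mathbb E\|h\|^2\le1-2\beta D+\beta^2\Big(1+\frac8n\Big)D+\frac{(\frac12+\beta\sqrt D)^2}{M^2}. \tag{10}$$

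Choose

$$n=\lceil\sqrt{2\kappa}\,\rceil,\qquad\beta=\frac n{n+8},\qquad M=\Big\lceil\frac\kappa{\sqrt\beta}+1\Big\rceil .$$

These choices do not depend on $a$. The first three terms on the right of (10) sum to $1-\beta D$. Since $D\ge d$,

$$M\sqrt{\beta D}\ge\kappa\sqrt D+\sqrt{\beta D}\ge\tfrac12+\beta\sqrt D .$$

So the last term of (10) is at most $\beta D$, and $\mathbb E\|h\|^2\le1$.

Now let $m$ be any sensitivity curve. For a right-continuous $\varphi$ with compact support and bounded variation, write $[\varphi,m]=-\int_{(0,\infty)}m\,d\varphi$. Then

$$[u_T,m]=\sqrt3\,T^{-3/2}\int_0^Tm,\qquad[h,m]=\sum_ih(t_{i-1})\big(m(t_i)-m(t_{i-1})\big).$$

By Lemma 2(ii), $h$ is supported in a fixed compact interval. Its expected total variation is finite, because $\mathbb E[2e^{Y_i/2}\mathbf 1_{\{Y_i<X\}}]=\mathbb EX=1$. By Lemma 2(i), $\mathbb Eh(t)=\mathbb Ez_X(t)$ for all $t$. The finite signed measures $\mathbb E[dh]$ and $\mathbb E[dz_X]$ therefore coincide. Fubini's theorem and Cauchy–Schwarz give

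$$\mathbb E\big[a(T)\,[u_T,m]\big]=\mathbb E[h,m]\le\sqrt{\mathbb E\|h\|^2\;P(m)}\le\sqrt{P(m)} .$$

The supremum of the left side over $a\in\mathcal C$ is $\sqrt{V(m)}$. Hence the design dominates the VWAP.

Since $\beta^{-1/2}\le1+4/n$, the number of prices is at most

$$\kappa+\frac{4\kappa}n+3+2n\le\kappa+4\sqrt{2\kappa}+5\le\kappa+6\sqrt\kappa+5.\qquad∎$$

Taking $\beta=0$ in (10) uses only step 1 and does not require $d>0$. It gives $\mathbb E\|h\|^2\le1+1/(4M^2)$, which proves the bound quoted in Section 5.

### A.3 Proof of Theorem 2

Write $s^2=\operatorname{Var}T$.

**Upper bound on $d$.** Take $g_0(t)=\mathbb ET-t$. On $[0,T)$ it differs from $T-t$ by the constant $\mathbb ET-T$. Also $\operatorname{dist}^2(\mathbf 1_{[0,T)},\mathbb Ru_T)=T/4$. Thus

$$\mathbb E\operatorname{dist}^2\big((g_0)_T,\mathbb Ru_T\big)=\tfrac14\,\mathbb E\big[T(T-\mathbb ET)^2\big]\le\tfrac14T_Us^2 . \tag{11}$$

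Since $\|g_0\|_{\mathcal H}^2\ge T_L^3/3$ and $s\le T_U\,\mathrm{cv}$, we get $d\le\frac34R^3\mathrm{cv}^2$.

**Lower bound on $d$.** Let $e_T$ be the restriction of $u_T$ to $[0,T_L)$, normalized to unit length. It lies in the two-dimensional space of affine functions on $[0,T_L)$. For $a\in\mathcal C$, the restriction of $z_X$ is $b(T)e_T$, where

$$b(T)^2=a(T)^2\big(1-(1-T_L/T)^3\big)\ge a(T)^2/R .$$

The $2\times2$ matrix $\Sigma=\mathbb E[e_Te_T^\top]$ has trace one, and $\|\mathbb E[be_T]\|^2\le\lambda_{\max}(\Sigma)\,\mathbb Eb^2$ by Cauchy–Schwarz. On $[0,T_L)$ we have $g=\mathbb E[be_T]$. Therefore

$$D\ge\mathbb E\big\|be_T-\mathbb E[be_T]\big\|^2\ge\lambda_{\min}(\Sigma)\,\mathbb Eb^2\ge\det\Sigma/R .$$

Let $T'$ be an independent copy of $T$. Then $\det\Sigma=\frac12\mathbb E[1-\langle e_T,e_{T'}\rangle^2]$. On $[0,T_L)$, the functions $T-t$ and $T'-t$ have Gram determinant $(T-T')^2T_L^4/12$. Each has squared norm at most $T_U^3/3$. Hence

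$$\det\Sigma\ge\frac{3s^2T_L^4}{4T_U^6}\ge\tfrac34R^{-6}\,\mathrm{cv}^2 .$$

Lemma 2(i) now gives $d\ge\frac34R^{-7}\mathrm{cv}^2$.

The finiteness criterion follows from Theorem 1. If $R\to1$, then $\mathrm{cv}\le R-1\to0$. So $\kappa\to\infty$ and $\sqrt3\,\mathrm{cv}\,\kappa\to1$, while $K/\kappa\to1$ by Theorem 1. ∎

### A.4 Proof of Theorem 3

**Part (a).** Fix a sensitivity curve $m$. Let $p(T)$ be the conditional expectation, given $T$, of the sum that defines $P(m)$. Put

$$A(T)=\frac1T\int_0^Tm(t)\,dt,\qquad N(T)=\frac1{T^2}\int_0^T(T-t)\,m(t)\,dt .$$

Then $P(m)=\mathbb E\,p(T)$ and $V(m)=\mathbb E[3A(T)^2/T]$.

*Step 1: one duration.* Let $b(s)=m(sT)-s\,m(T)$, and put $\tau_0=0$ and $\tau_3=1$. Expanding the squares gives

$$T\,p(T)=m(T)^2+\mathbb E\,\Gamma,\qquad\Gamma=\sum_{i=1}^3\frac{(b(\tau_i)-b(\tau_{i-1}))^2}{\tau_i-\tau_{i-1}} .$$

As a quadratic form in $(b(\tau_1),b(\tau_2))$, $\Gamma$ is given by the inverse covariance matrix of a Brownian bridge at $(\tau_1,\tau_2)$. By Cauchy–Schwarz,

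$$\big(b(\tau_1)+b(\tau_2)\big)^2\le C\,\Gamma,\qquad C=\tau_1(1-\tau_1)+\tau_2(1-\tau_2)+2\tau_1(1-\tau_2).$$

The densities of $\tau_1$ and $\tau_2$ add up to $4(1-s)$ on $(0,1)$. Therefore

$$\mathbb E[b(\tau_1)+b(\tau_2)]=4\big(N(T)-m(T)/6\big)$$

and

$$\mathbb EC=\frac13+\frac{2\sqrt2}3-\int_0^1\sqrt{u(1+u)}\,du=\frac13-\frac{\sqrt2}{12}+\frac{\ln(1+\sqrt2)}4=0.4358\ldots<\frac49 .$$

A second application of Cauchy–Schwarz gives $16(N-m/6)^2\le\frac49\,\mathbb E\Gamma$. Hence, with all functions evaluated at $T$,

$$T\,p(T)\ge m^2+(6N-m)^2 . \tag{12}$$

*Step 2: integration over durations.* The functions $A$ and $N$ are locally absolutely continuous on $(0,\infty)$. Almost everywhere, $TA'=m-A$ and $TN'=A-2N$. Let

$$\alpha=\tfrac32(2+\sqrt6),\qquad Z=A-\sqrt6\,N,$$

so that $TZ'=m-(1+\sqrt6)A+2\sqrt6\,N$. Using $\alpha(2-\sqrt6)=-3$, a comparison of coefficients gives the identity

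$$m^2+(6N-m)^2-3A^2=2\big(m-\alpha(A-2N)\big)^2+2\alpha\,T\,(Z^2)' . \tag{13}$$

By (12) and (13), for $0<\varepsilon<L$,

$$\int_\varepsilon^Lp(T)\,dT\ge\int_\varepsilon^L\frac{3A(T)^2}T\,dT-2\alpha Z(\varepsilon)^2 .$$

Suppose that $\int_0^Lp<\infty$. Then $\int_0^Lm(t)^2\,dt/t<\infty$ by (12). Both $A(\varepsilon)^2$ and $N(\varepsilon)^2$ are at most $\int_0^\varepsilon m(t)^2\,dt/t$, so $Z(\varepsilon)\to0$. Thus

$$\int_0^Lp(T)\,dT\ge\int_0^L\frac{3A(T)^2}T\,dT .$$

This inequality also holds when its left side is infinite. A nonincreasing density is a mixture of uniform densities on intervals $(0,L)$. Tonelli's theorem therefore gives $P(m)\ge V(m)$.

**Part (b).** Take $m=\int g$ with $g(t)=c-\sqrt t$ and $c=5/6$. Direct integration gives

$$F-V=\int_0^1T\Big(\frac{c^2}4-\frac{8c\sqrt T}{15}+\frac{43T}{150}\Big)dT=\frac{11}{2400}.$$

Fix fractions $0<\tau_1\le\tau_2\le1$, and put $x=\sqrt{\tau_1/\tau_2}$. On $[0,\tau_2T)$, the squared distance of $g$ from $\mathcal S$ is $(\tau_2T)^2e(x)$, where

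$$e(x)=\frac1{18}-\frac49\cdot\frac{x^2(1-x)}{1+x}.$$

The function $x^2(1-x)/(1+x)$ is largest at $x=(\sqrt5-1)/2$, where it equals $(5\sqrt5-11)/2<1/11$. So $e(x)>1/66$.

Functions in $\mathcal S$ vanish on $[\tau_2T,T)$. That interval contributes to $F-P$ the amount

$$\int_{\tau_2}^1\int_0^1T\big(c-\sqrt{sT}\big)^2dT\,ds=\int_{\tau_2}^1\Big(\frac{(1-\sqrt s)^2}3+\frac1{72}\Big)ds .$$

Altogether,

$$F-P\ge\frac{\tau_2^2}{198}+\frac{1-\tau_2}{72}\ge\frac1{198}>\frac{11}{2400}=F-V .$$

The bound $1/198$ holds for all fractions, so it survives averaging over fractions that are independent of $T$. ∎

### A.5 Proof of Theorem 4

The same argument gives all three bounds. Let $g$ be the derivative of a sensitivity curve of model (3). Let $g_0$ be affine with slope $\pm1$ on $[0,T)$, and suppose that $\|g-g_0\|\le\delta$ on the observation window. Let $\Delta$ be the root mean square distance of $g_0$ from the benchmark's subspace.

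For $J$, that subspace is $\mathbb Ru_T$. For $(I,J)$, it is $\operatorname{span}\{u_T,\mathbf 1_{[0,T_{\rm post})}\}$, and the projection formula (2) holds on the window $[0,T_{\rm post})$.

By (4) and convexity, $\operatorname{dist}(g_0,\mathcal S)\ge T_L^{3/2}/(\sqrt{12}\,(k+1))$. Domination, (2) and the triangle inequality then imply

$$\frac{T_L^{3/2}}{\sqrt{12}\,(k+1)}\le\Delta+2\delta . \tag{14}$$

**Part (a).** During execution the drift is $cve^{-\rho t}$. Its derivatives in $c$ and $\rho$ span $e^{-\rho t}$ and $te^{-\rho t}$. Take $g_0(t)=\mathbb ET-t$ and $g(t)=g_0(t)e^{-\rho t}$. We may take $\delta=\rho T_U^{5/2}$, and (11) gives $\Delta\le T_U^{3/2}\,\mathrm{cv}/2$. Now (14) gives the first bound.

If $T$ is constant, then $\Delta=0$ and $|g-g_0|\le\rho\,t(T-t)$. So we may take $\delta=\rho T^{5/2}/\sqrt{30}$, which gives the second bound.

**Part (b).** On $[0,T_{\rm post})$ the drift is

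$$cv\big(e^{-\rho t}-e^{-\rho(t-T)}\mathbf 1_{\{t>T\}}\big).$$

Its derivative in $\rho$ is $-cv\,g(t)$, where

$$g(t)=\psi(t)-\psi\big((t-T)_+\big),\qquad\psi(t)=te^{-\rho t}.$$

Take $g_0(t)=\min(t,T)=T-(T-t)_+$. This function lies in the subspace of $(I,J)$, so $\Delta=0$. Since $0\le t-\psi(t)\le\rho H^2$ on $[0,H]$, we have $|g-g_0|\le\rho H^2$. Taking $\delta=\rho H^{5/2}$ in (14) completes the proof. ∎
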